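\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\w}{\mathsf{w}}
\newcommand{\vv}{\mathsf{v}}

\title{Never Inside the Ball: Agnostic Matrix Completion\\ with Plain Factorized SGD in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider predicting the entries of a $d\times d$ matrix under a smooth convex Lipschitz loss, with roughly uniform sampling and no assumption on the labels. We analyze stochastic gradient descent (SGD) on a factorization $UV^\top$, with Gaussian initialization and a fixed step size, and with no regularizer, projection, warm start or injected noise. We show that one pass of this method comes within $\varepsilon$ of the best matrix of trace norm $Bd$. It uses width $\poly(B\log d/\varepsilon)$, and $d\cdot\poly(B\log d/\varepsilon)$ samples and arithmetic operations. Thus the principle that early stopping can replace a norm constraint, shown for convex linear prediction by Amir, Livni and Srebro, extends to a narrow non-convex model. It does so although the trajectory never enters the ball it competes with. The main step is to prove that sampling noise alone, which touches two rows at a time, drives SGD away from saddle points.
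\end{abstract}

\section{Introduction}

A main goal in the study of implicit regularization is to prove that an optimization method, with nothing added to it, learns whatever a norm constraint would learn. For convex models this is well understood. Amir, Livni and Srebro \cite{ALS} proved that early stopped gradient descent on a generalized linear loss competes with the Euclidean unit ball, without projections and without assumptions on the labels; see also \cite{PZTT}. They motivate the convex case as groundwork for non-convex models.

In this paper we take up a basic non-convex case, matrix factorization. The loss is still a convex function of a linear prediction $W_{ij}$, but $W$ is parameterized as $UV^\top$ with $U,V\in\R^{d\times k}$ and $k\ll d$. The natural benchmark is a trace-norm ball \cite{SS}. The standard algorithm, popularized during the Netflix competition \cite{KBV}, draws $U$ and $V$ at random and updates one row of each per observed entry.

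Does this algorithm, stripped of weight decay, compete with the trace-norm ball when the labels are arbitrary? Can it do so with a small width and nearly $d$ samples, the regime that makes it attractive? Neither is clear. There is no ground truth for the iterates to approach, nothing keeps their norm bounded, and they may meet many saddle points.

\paragraph{Our main result.} We answer both questions positively, for every sampling distribution whose density is bounded relative to the uniform one. With $k=\poly(B\log d/\varepsilon)$ and $d\cdot\poly(B\log d/\varepsilon)$ steps, the last iterate is within $\varepsilon$ of every matrix of trace norm at most $Bd$. Taking $B=\sqrt r$ covers all rank-$r$ matrices with entries in $[-1,1]$. We assume no low-rank model, noise model, incoherence, eigengap or condition number. The dependence on $d$ is optimal up to logarithms. The degree of the polynomial is large, and we make no attempt to optimize it.

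\paragraph{Injected noise vs sampling noise.} A wide enough factorization has a nearly unused column, which turns a large gradient of the convex loss into negative curvature \cite{BM,BMP}. Negative curvature is not by itself enough, since gradient descent can take exponential time to pass a sequence of saddles \cite{Du}. The usual remedies are to inject isotropic noise \cite{GHJY,JGNKJ}, or to assume that the gradient noise is suitably non-degenerate \cite{DKLH,FLZ}. Here the noise of a step is supported on two rows, and the useful part of it is of relative size $d^{-1/2}$. We prove that this part survives the nonlinear dynamics and is amplified.

\paragraph{Context and Insights.} Guarantees for gradient methods in matrix completion have mostly concerned the recovery of an incoherent low-rank matrix. They use regularizers \cite{SL,GLM}, or a spectral or warm start \cite{JKN,MWCC,CLL}. Unregularized gradient descent from a small random start was analyzed for rank one in \cite{KC}, and for noiseless positive semidefinite matrices of rank $r$, with $\tilde O(dr^9)$ samples, in \cite{MF}. Cui and Xu \cite{CX} treat regularization-free gradient descent in noisy low-rank models, including logistic ones. De Sa, Olukotun and R\'e \cite{DOR} prove global convergence of a modified SGD for the squared loss under an eigengap.

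In the agnostic setting, the statistical rates are known \cite{SS,SSS}, and greedy and Frank--Wolfe methods are efficient, with a better dependence on $\varepsilon$ than ours \cite{JS,SGS}. These methods compute singular vectors and control the norm or the rank explicitly. To our knowledge, ours is the first agnostic guarantee for plain SGD on a narrow factorization.

We borrow several ideas. Proving escape by coupling two runs is due to Jin et al.\ \cite{JGNKJ}. We compare trajectories through the monotonicity of convex gradients, as in \cite{BFGT,ALS}, and like \cite{ALS} we center the analysis at a sample-independent point far from the origin. The last step uses the monotonicity of a Rayleigh quotient, as in the classical log-convexity method \cite{AN}.

\section{Problem Setup and Background}

An example is a triple $z=(i,j,y)\in[d]\times[d]\times\mathcal Y$, drawn from an unknown distribution. The risk of $W\in\R^{d\times d}$ is $F(W)=\E\,\ell(W_{ij},y)$. We make two assumptions.
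\begin{itemize}
\item[(A1)] Every entry $(i,j)$ has probability at most $\mu/d^2$.
\item[(A2)] For every $y$, the function $\ell(\cdot,y)$ is convex, nonnegative and three times continuously differentiable, with $\ell(0,y)\le1$ and $|\ell'|,|\ell''|,|\ell'''|\le1$.
\end{itemize}
The logistic loss satisfies (A2), and Section~\ref{sec:losses} treats other losses. The law of $y$ given $(i,j)$ is arbitrary. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ and $\|\cdot\|_*$ for the operator and trace norms, and $M[l]$ for row $l$ of $M$, viewed as a column vector.

\subsection{Factorized SGD (without regularization).}
The entries of $U_0,V_0\in\R^{d\times k}$ are independent centered Gaussians with standard deviation $k^{-1/3}$. At step $s$ we draw a fresh example $(i,j,y)$, compute $r=\ell'(\ip{U_s[i]}{V_s[j]},y)$, and set
\begin{equation}\label{eq:sgd}
U_{s+1}[i]=U_s[i]-\eta rV_s[j],\qquad V_{s+1}[j]=V_s[j]-\eta rU_s[i].
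\end{equation}
All other rows are unchanged. We write $W_s=U_sV_s^\top$. The output after $N$ steps is $W_N$, in factored form.

\subsection{The lifted gradient.}
Stack $U$ over $V$ to form $Z\in\R^{2d\times k}$, and let $f(Z)=F(UV^\top)$. The \emph{active rows} of an example $z$ are $i$ and $d+j$. Put $X_z=e_ie_{d+j}^\top+e_{d+j}e_i^\top$. The prediction is $\frac12\ip{X_zZ}{Z}$, and $r_z(Z)$ denotes the derivative of the loss there. The update is $Z\mapsto Z-\eta r_z(Z)X_zZ$. Define
\[
h=\frac\eta d,\qquad A(Z)=-d\,\E[r_z(Z)X_z]=-d\begin{pmatrix}0&\nabla F\\ \nabla F^\top&0\end{pmatrix},
\]
where $\nabla F$ is evaluated at $UV^\top$. The mean update is $hA(Z)Z$, and $\nabla f(Z)=-A(Z)Z/d$.

By (A1), the entries of $A=A(Z)$ are at most $\mu/d$ in absolute value. Its spectrum is symmetric. Hence
\begin{equation}\label{eq:A}
\|A[l]\|\le\frac\mu{\sqrt d},\qquad \|A\|^2\le2\mu^2,\qquad \lambda_{\max}(A)=\|A\|_\op=d\|\nabla F\|_\op\le\mu .
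\end{equation}
Assumption (A1), Jensen's inequality and the identity $\ip{X_zZ}{M}=(MZ^\top)_{i,d+j}+(MZ^\top)_{d+j,i}$ give
\begin{gather}
\E X_z^2\preceq\frac\mu dI,\qquad \E\ip{X_zZ}{M}^2\le\frac{2\mu}{d^2}\|MZ^\top\|^2,\label{eq:mom}\\
\|A(Z)-A(Z')\|_\op^2\le\mu\,\E\big(r_z(Z)-r_z(Z')\big)^2.\label{eq:Alip}
\end{gather}
A \emph{curvature operator at $Z$} is a map $\C M=d\,\E[\kappa_z\ip{X_zZ}{M}X_zZ]$ with weights $\kappa_z\in[0,1]$. It is positive semidefinite, and by \eqref{eq:mom},
\begin{equation}\label{eq:C}
|\ip{M'}{\C M}|\le\frac{2\mu}d\,\|MZ^\top\|\,\|M'Z^\top\|.
\end{equation}
We write $\C(Z)$ when $\kappa_z$ is the second derivative of the loss. Then $-d\,\nabla^2f(Z)=A(Z)-\C(Z)$, where $A(Z)$ acts by left multiplication.

\section{Main Results}

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2,c_3$ for which the following holds. Assume (A1) and (A2). Let $d\ge3$, $B\ge1$, $\varepsilon\in(0,1)$ and $Q=2B\mu\log(d)/\varepsilon$. Suppose that
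\begin{equation}\label{eq:params}
T:=\frac{\eta N}d\ge Q^{c_1},\qquad k\ge T^{c_2},\qquad \frac1d\le\eta\le k^{-c_3}.
\end{equation}
Then, with probability at least $1-1/d$, the output of \eqref{eq:sgd} satisfies
\[
F(W_N)\le\min_{\|W\|_*\le Bd}F(W)+\varepsilon .
\]
\end{theorem}

In particular, once $d$ exceeds a fixed power of $Q$, we may take $T$, $k$ and $1/\eta$ to be fixed powers of $Q$. The algorithm then uses $d\cdot Q^{O(1)}$ samples and arithmetic operations. Any learner needs $\Omega(d)$ samples, even for the logistic loss, a small constant $\varepsilon$, and labels that depend only on the row.

The proof rests on a structural result about SGD near a saddle. To state it, set
\begin{equation}\label{eq:defs}
\alpha=k^{1/6},\qquad\lambda_0=\frac\varepsilon{4B},\qquad m=\lceil d/\sqrt\eta\,\rceil,\qquad\tau=nh,\qquad\nu=\frac{\lambda_0^4}{1000\mu^3\tau},
\end{equation}
where $n$ is the least multiple of $m$ with $nh\ge6\log(d)/\lambda_0$. Call $Z$ \emph{regular} if
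\[
\alpha^2/2\le\|Z[l]\|^2\le2\alpha^2\ \text{ for all }l,\qquad\text{and}\qquad\|Z^\top Z\|\le5Td .
\]
A regular $Z$ has $\|Z\|_\op^2\le5Td$ and $\|Z\|^2\le4\alpha^2d$. Call a window of iterates $Z_s,\dots,Z_{s+n}$ \emph{stuck} if all of them are regular and
\[
h\sum_{t=s}^{s+n-1}\|A(Z_t)-A(Z_s)\|_\op\le\frac1{100}.
\]

\begin{theorem}\label{thm:escape}
Under the hypotheses of Theorem~\ref{thm:main}, let $Z$ be any regular matrix with
\begin{equation}\label{eq:saddle}
\|A(Z)\|_\op\ge\lambda_0\qquad\text{and}\qquad\|A(Z)Z\|^2\le\nu d .
\end{equation}
Then the first $n$ steps of SGD started at $Z$ form a stuck window with probability at most $0.99$.
\end{theorem}

Condition \eqref{eq:saddle} says that the gradient of $F$ is large while the gradient of $f$ is small. The theorem holds for every such regular $Z$, so it can be applied again at each saddle, however the past has shaped the iterate.

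\subsection{Other Losses}\label{sec:losses}
Suppose that $\ell$ is only convex, nonnegative and $1$-Lipschitz with $\ell(0,y)\le1$, as is the hinge loss. Let $g$ be a standard Gaussian. The function $\E\,\ell(a+\varepsilon g,y)$ is within $\varepsilon$ of $\ell$, and it satisfies (A2) after multiplication by $\varepsilon^2/2$. Running SGD on this smoothed loss, and applying Theorem~\ref{thm:main} with accuracy $\varepsilon^3/2$, gives excess risk $3\varepsilon$ for $\ell$.

For the squared loss with $y\in[-1,1]$ we clip the predictions, as in \cite{ALS}. Let $\varphi$ be an even, convex, smooth function with three bounded derivatives and $\varphi(t)=t^2$ on $[-2,2]$. A constant multiple of $\varphi(a-y)$ satisfies (A2). Clipping $a$ to $[-1,1]$ gives squared loss at most $\varphi(a-y)$, with equality if $|a|\le1$. So the clipped output of SGD on this loss competes, in squared loss, with every rank-$r$ matrix with entries in $[-1,1]$.

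\section{Comparison with arguments based on a norm ball}\label{sec:ball}

One might try to explain Theorem~\ref{thm:main} by showing that SGD keeps the trace norm near $Bd$, and so imitates constrained risk minimization. It does not.

\begin{claim}
With probability at least $1-1/d$, every $s\le N$ has $\|W_s\|_*\ge k^{1/3}d/5$, which is much larger than $Bd$.
\end{claim}
\begin{proof}
With probability $1-e^{-\Omega(d)}$, all $k$ singular values of $U_0$ and of $V_0$ are at least $\sqrt d/(2\alpha^2)$. Then $\|W_0\|_*\ge kd/(4\alpha^4)=\alpha^2d/4$. On the event of Lemma~\ref{lem:apriori} below,
\[
\|W_s-W_0\|_*\le\|Z_s-Z_0\|\,(\|Z_s\|+\|Z_0\|)\le8\alpha\sqrt T\,d\le\alpha^2d/20.\qedhere
\]
\end{proof}

The excess norm is due to the initialization. It is spread over $k$ directions, so it barely changes the predictions. It is nevertheless what the proof runs on: each update copies the large random part of one row into another, and this is the noise that reaches the unused columns.

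\section{Technical Overview}

Throughout, $\poly(T)$ is a quantity bounded by $T^c$, where $c$ is absolute and does not depend on $c_1,c_2,c_3$. We use $\poly(k)$ in the same way, and $C$ for absolute constants. The numbers $\mu,\tau,\log d,1/\lambda_0,1/\nu$ are all $\poly(T)$. We choose $c_2$ so that $\alpha$ dominates each of the finitely many powers of $T$ that arise. We then choose $c_3$ so that $1/\eta$, and hence $d$, dominates each power of $k$ that arises.

Write $A_s=A(Z_s)$ and
\[
Y_t=h\sum_{s<t}A_sZ_s,\qquad\mathcal E(s,t)=\frac hd\sum_{s\le u<t}\|A_uZ_u\|^2 .
\]
The first lemma says that SGD follows its drift and stays in a ball around its starting point.

\begin{lemma}\label{lem:apriori}
With probability at least $1-d^{-2}$, for all $s\le t\le N$:
\begin{enumerate}
\item[(a)] every row of $Z_t-Z_0-Y_t$ has norm at most $\eta^{1/4}$;
\item[(b)] $|f(Z_s)-f(Z_t)-\mathcal E(s,t)|\le\eta^{1/4}$, and $\mathcal E(0,N)\le3$;
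\item[(c)] $Z_t$ is regular, $\|Z_t-Z_0\|^2\le4Td$, and $\|Z_0\|_\op\le4\sqrt d/\alpha^2$.
\end{enumerate}
\end{lemma}

The second uses convexity to show that changing $\nabla F$ costs loss.

\begin{lemma}\label{lem:cost}
On the event of Lemma~\ref{lem:apriori}, a window $[s,s+n]\subseteq[0,N]$ that is not stuck has $\mathcal E(s,s+n)\ge1/(C\mu^2\tau^3)$.
\end{lemma}

Our bound on the norm grows with $T$, so it is essential that neither this cost nor the probability in Theorem~\ref{thm:escape} depends on $T$. Together they bound the total time during which $\|A_s\|_\op\ge\lambda_0$ by a power of $Q$, and Theorem~\ref{thm:main} follows from convexity.

\paragraph{Kicking the trajectory.} To prove Theorem~\ref{thm:escape} we run SGD twice on the same examples, but give one run a few extra examples first. We call these \emph{kicks}, and we show that they often prevent both runs from being stuck. A kick has norm $O(\omega)$, where $\omega=\eta\alpha$. Its component along the top eigenvector of $A$ is only of order $\omega/\sqrt d$. This causes two difficulties.

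First, the columns that are already in use react to the kick, and their reaction is as large as the component we wish to follow. We rule out cancellation by correlating the linear response with the rows that were copied. This is where we use that $\nabla f$ is small.

Second, the error of linearizing the dynamics is polynomial in $\eta$ and $k$, so it is far larger than $\omega/\sqrt d$. We therefore measure the difference between the runs by its \emph{largest second moment in a fixed direction}, taken over the kicks. The nonlinear error lives on the rows that the kick has reached, and those rows vary with the kick. In this weak norm the error is negligible. Once the unstable component has grown by a factor $\sqrt d$, ordinary norm estimates take over.

\appendix

\section{Main Proofs}

Besides standard Gaussian, Chernoff and Azuma bounds, we use two published inequalities.

\medskip\noindent\emph{Matrix Freedman \cite{Tropp}.} Let $S_t$ be a martingale of symmetric $p\times p$ matrices with $S_0=0$. Suppose its increments have operator norm at most $R$, and the sum of their conditional second moments has operator norm at most $\sigma^2$. Then
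\[
\bP\big(\max_t\|S_t\|_\op\ge u\big)\le2p\exp\Big(-\frac{u^2/2}{\sigma^2+Ru/3}\Big).
\]

\noindent\emph{Maximal inequality \cite{MS}.} If $S_l$ are the partial sums of i.i.d.\ random vectors, then
\[
\bP\big(\max_{l\le p}\|S_l\|>u\big)\le9\,\bP\big(\|S_p\|>u/30\big).
\]

\subsection{Proof of Lemma~\ref{lem:apriori}}
The entries of $Z_0$ have standard deviation $\alpha^{-2}$, and $k=\alpha^6\le d$. So with probability at least $1-d^{-4}$, we have $\|Z_0\|_\op\le4\sqrt d/\alpha^2$ and all squared row norms lie in $[0.9\alpha^2,1.1\alpha^2]$. Then
\[
\|U_0V_0^\top\|\le\|Z_0^\top Z_0\|\le\sqrt k\,\|Z_0\|_\op^2\le16d/\alpha,
\]
and by (A1), $f(Z_0)\le1+16\sqrt\mu/\alpha\le2$. Let $t^*$ be the smaller of $N$ and the first time at which $Z_t$ is not regular. Every step before $t^*$ has norm at most $2\eta\alpha$.

Stopped at $t^*$, each coordinate of $Z_t-Z_0-Y_t$ is a martingale with increments at most $4\eta\alpha$. A given row is active with probability at most $\mu/d$, so the total variance is at most $4\eta\alpha^2\mu T$. Freedman's inequality with $u=\eta^{1/4}/\sqrt k$ and a union bound give (a) up to $t^*$, with failure probability at most $d^{-4}$.

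By \eqref{eq:A} and \eqref{eq:C}, the Hessian of $f$ has norm $\poly(T)/d$ along each of these steps. The second-order Taylor terms therefore sum to at most $\poly(k)\eta$. The first-order term $\ip{\nabla f(Z_s)}{Z_{s+1}-Z_s}$ has conditional mean $-\frac hd\|A_sZ_s\|^2$, and magnitude at most $\poly(k)\eta/\sqrt d$. By Azuma's inequality, its centered partial sums are at most $\poly(k)\sqrt\eta$, with failure probability at most $d^{-4}$. This gives the first part of (b) up to $t^*$. Since $f\ge0$, also $\mathcal E(0,t^*)\le3$.

For $t\le t^*$, Cauchy--Schwarz gives $\|Y_t\|^2\le3Td$, so $\|Z_t-Z_0\|^2\le4Td$. Hence
\[
\|Z_t^\top Z_t\|\le16d/\alpha+2\|Z_0\|_\op\sqrt{4Td}+4Td\le5Td .
\]
By \eqref{eq:A}, each row of $Y_t$ has norm at most $T\mu\sqrt{5T}$, which is negligible next to $\alpha$. Thus $Z_{t^*}$ is regular, and $t^*=N$. \qed

\subsection{Proof of Lemma~\ref{lem:cost}}
A convex function with $1$-Lipschitz derivative satisfies
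\[
\tfrac12(\ell'(a)-\ell'(b))^2\le\ell(a)-\ell(b)-\ell'(b)(a-b).
\]
Let $t$ be in the window and $\Delta=Z_s-Z_t$. Apply the inequality with $a$ and $b$ the predictions of $Z_s$ and $Z_t$, so that $a-b=\ip{X_zZ_t}{\Delta}+\frac12\ip{X_z\Delta}{\Delta}$. Taking expectations and using \eqref{eq:Alip},
\begin{align*}
\frac{\|A_t-A_s\|_\op^2}{2\mu}
&\le f(Z_s)-f(Z_t)+\frac{\ip{A_tZ_t}{\Delta}}d+\frac{\ip{A_t\Delta}{\Delta}}{2d}\\
&\le f(Z_s)-f(Z_t)+\frac{\|A_tZ_t\|^2}{2d}+\frac{\mu\|\Delta\|^2}d .
\end{align*}
Write $\mathcal E=\mathcal E(s,s+n)$. Lemma~\ref{lem:apriori} gives $f(Z_s)-f(Z_t)\le\mathcal E+\eta^{1/4}$ and $\|\Delta\|^2\le2\tau d\mathcal E+16\sqrt\eta\,d$. Summing over the window and applying Cauchy--Schwarz,
\[
\Big(h\sum_t\|A_t-A_s\|_\op\Big)^2\le C\mu^2\tau^3(\mathcal E+\eta^{1/4}).
\]
All iterates are regular, so the left side exceeds $10^{-4}$ if the window is not stuck. The term $\eta^{1/4}$ is negligible. \qed

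\subsection{Proof of Theorem~\ref{thm:main}}
Call $s$ a \emph{saddle time} if $Z_s$ is regular and satisfies \eqref{eq:saddle}. Continue SGD beyond step $N$. Let $s_1$ be the first saddle time, and let $s_{l+1}$ be the first saddle time that is at least $s_l+n$. By Theorem~\ref{thm:escape}, conditionally on the past, with probability at least $1/100$ either $s_l=\infty$ or the window starting at $s_l$ is not stuck.

Let $J=\lceil C\mu^2\tau^3\rceil$ with $C$ large. By a Chernoff bound, with probability at least $1-d^{-2}$ this happens for more than $J$ of the first $200J$ indices. Assume this event and that of Lemma~\ref{lem:apriori}. By Lemma~\ref{lem:cost} and $\mathcal E(0,N)\le3$, at most $J$ of the windows that end by time $N$ are not stuck. So $s_{200J}+n>N$, and there are at most $200Jn$ saddle times below $N$.

Also, at most $3/(\nu h)$ times $s<N$ have $\|A_sZ_s\|^2>\nu d$. For $c_1$ large enough it follows that
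\begin{equation}\label{eq:avgA}
\frac1N\sum_{s<N}\|A_s\|_\op\le\lambda_0+\frac{\mu(200J\tau+3/\nu)}T\le2\lambda_0 .
\end{equation}

Next we bound $\ip{\nabla F(W_s)}{W_s}=-\ip{A_sZ_s}{Z_s}/(2d)$ on average. We have
\[
0\le\|Y_N\|^2=\sum_{s<N}\big(2h\ip{A_sZ_s}{Y_s}+h^2\|A_sZ_s\|^2\big).
\]
By Lemma~\ref{lem:apriori}(a), replacing $Y_s$ by $Z_s-Z_0$ changes the inner product by at most $\poly(T)\eta^{1/4}d$. Moreover $h\|A_sZ_s\|^2\le\poly(T)\eta$, and
\[
|\ip{A_sZ_s}{Z_0}|=|\ip{A_s}{Z_0Z_s^\top}|\le\|A_s\|\,\|Z_0\|_\op\|Z_s\|\le12\mu d/\alpha .
\]
Hence the average of $\ip{\nabla F(W_s)}{W_s}$ over $s<N$ is at most $7\mu/\alpha$.

Finally, let $\|W\|_*\le Bd$. Convexity and \eqref{eq:A} give
\[
F(W_s)-F(W)\le\ip{\nabla F(W_s)}{W_s}+B\|A_s\|_\op .
\]
Lemma~\ref{lem:apriori}(b) gives $F(W_N)\le F(W_s)+\eta^{1/4}$. Averaging over $s$ and using \eqref{eq:avgA},
\[
F(W_N)-F(W)\le\eta^{1/4}+7\mu/\alpha+2B\lambda_0\le\varepsilon .\tag*{\qed}
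\]

\section{Proof of Theorem~\ref{thm:escape}}

Fix $Z$ as in the theorem. Write $A=A(Z)$ and $\lambda=\|A\|_\op$, and let $x$ be a unit vector with $Ax=\lambda x$. By \eqref{eq:A},
\begin{equation}\label{eq:flat}
|x_l|\le\frac\mu{\lambda\sqrt d}\qquad\text{for all }l .
\end{equation}
Put $\omega=\eta\alpha$, $\zeta=\eta^{1/8}$ and $\theta=mh\in[\sqrt\eta,2\sqrt\eta]$.

\paragraph{The two runs.} Draw $n$ \emph{common examples} and, independently, $m_0$ \emph{kicks}, all from the data distribution. The number $m_0=\poly(T)$ is fixed in Lemma~\ref{lem:seed}. The \emph{reference run} $Z_s$ starts from $Z$ and processes the common examples. The \emph{kicked run} starts from $Z$, processes the kicks to reach $Z_0'$, and then processes the common examples to produce $Z'_s$. Let $\delta_s=Z'_s-Z_s$. Each run is distributed as SGD from $Z$. We call a run stuck if its first $n$ steps form a stuck window.

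We write $\E'$ for expectation over the kicks, with the common examples fixed. For a random matrix $M\in\R^{2d\times k}$ define
\[
\w(M)^2=\sup_{\|H\|=1}\E'\ip HM^2,\qquad\vv(M)^2=\sup_{\|u\|=1}\E'\|M^\top u\|^2 .
\]
Here $H$ and $u$ do not depend on the kicks. Both are norms, and $\vv\le\sqrt k\,\w$. For a single kick $\xi=-\eta r_z(Z)X_zZ$, regularity and \eqref{eq:mom} give
\begin{equation}\label{eq:kick}
\|\xi\|\le2\omega,\qquad\w(\xi)\le\poly(T)\frac\eta{\sqrt d},\qquad\vv(\xi)\le\poly(T)\frac\omega{\sqrt d}.
\end{equation}

\paragraph{Blocks.} Split the common examples into blocks of length $m$, indexed by $b=0,\dots,\bar b-1$, where $\theta\bar b=\tau$. The subscript $(b)$ stands for step $bm$. Let $\bar A_b$, $\bar A'_b$ and $\bar\C_b$ be the averages of $A(Z_s)$, $A(Z'_s)$ and $\C(Z_s)$ over block $b$. Put
\[
\gamma_b=\theta\|\bar A_b-A\|_\op,\qquad\gamma'_b=\theta\|\bar A'_b-A\|_\op,\qquad\J_b=I+\theta(\bar A_b-\bar\C_b).
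\]
Suppose the reference run is stuck. Then $\sum_b\gamma_b\le0.01$ and $0\preceq\bar\C_b\preceq\poly(T)I$, so
\begin{equation}\label{eq:J}
\|\J_b\|_\op\le1+\theta\lambda+\gamma_b .
\end{equation}
If the kicked run is stuck, then $\sum_{b\le\bar b-2}\gamma'_b\le0.01$, because $m_0\le m$.

Let $g_b=(1+\theta\lambda)^b$ and $a_b=\omega g_b/\sqrt d$. Let $b_1$ be the first index with $a_b\ge\omega$, and $b_2$ the first with $a_b\ge\alpha^{-1/8}\sqrt d$. Using \eqref{eq:params} and $\tau\ge6\log(d)/\lambda$,
\begin{equation}\label{eq:times}
\sqrt d\le g_{b_1}\le2\sqrt d,\qquad\sqrt d\,g_{b_1}\le g_{b_2}\le d^2,\qquad\theta\lambda(\bar b-1-b_2)\ge3\log d .
\end{equation}
Define vectors backwards by $\psi_{b_2}=x$ and $\psi_b=(I+\theta\bar A_b)\psi_{b+1}/(1+\theta\lambda)$. They depend only on the common examples. They satisfy $1+\|\psi_b-x\|\le(1+\gamma_b)(1+\|\psi_{b+1}-x\|)$. So, if the reference run is stuck,
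\begin{equation}\label{eq:psi}
\|\psi_b-x\|\le0.011\qquad\text{for all }b\le b_2 .
\end{equation}

The proof has four parts.

\begin{lemma}[Averaging]\label{lem:avg}
There are events $\mathcal G$ and $\mathcal G'$, each of probability at least $1-1/d$, where $\mathcal G$ depends only on the common examples, with the following properties.

(a) Suppose $\mathcal G$ holds and the reference run is stuck. Let $E_b=\delta_{(b+1)}-\J_b\delta_{(b)}$, and let $\chi$ be the indicator of an event on which $\|\delta_{(b)}\|\le\sqrt\eta$. Then
\[
\|\chi E_b\|\le\theta\zeta\|\chi\delta_{(b)}\|\qquad\text{and}\qquad\w(\chi E_b)\le\theta\zeta\,\w(\chi\delta_{(b)}).
\]

(b) Suppose $\mathcal G\cap\mathcal G'$ holds and both runs are stuck. Let $b\le\bar b-2$ and $q\in\R^k$. Then $\|\delta_s\|\le2\|\delta_{(b)}\|$ throughout block $b$, and
\begin{gather}
\Big\|\delta_{(b+1)}-\Big(I+\theta\,\frac{\bar A_b+\bar A_b'}2-\theta\tilde\C_b\Big)\delta_{(b)}\Big\|\le\theta\zeta\|\delta_{(b)}\|,\label{eq:sec}\\
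\|Z'_{(b+1)}q-(I+\theta\bar A'_b)Z'_{(b)}q\|\le\theta\zeta\|Z'_{(b)}q\|.\label{eq:col}
\end{gather}
Here $\tilde\C_b$ is an average, over the block, of curvature operators at the midpoints $Z_s+\delta_s/2$.
\end{lemma}

\begin{lemma}[Linear response]\label{lem:resp}
Suppose the reference run is stuck, and let $\mathcal LM=(\J_{b_1-1}\cdots\J_0M)^\top\psi_{b_1}\in\R^k$. A single kick $\xi$ satisfies
\[
\E'\|\mathcal L\xi\|\ge\frac{\lambda^2\omega}{12\mu}\qquad\text{and}\qquad\E'\|\mathcal L\xi\|^2\le\poly(T)\,\omega^2 .
\]
\end{lemma}

\begin{lemma}[Seeding]\label{lem:seed}
There are deterministic $m_0,\Lambda=\poly(T)$ such that the following holds. Suppose $\mathcal G$ holds and the reference run is stuck. With probability at least $1/20$ over the kicks, there is a unit vector $q\in\R^k$ with
\begin{gather}
\|\delta_{(b_1)}\|\le\Lambda\omega,\qquad\psi_{b_1}^\top\delta_{(b_1)}q\ge\omega/\Lambda,\label{eq:seed}\\
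\frac1n\sum_{s<n}\|Z_sq\|^2+\|Z_{(b_2)}q\|^2\le\alpha^{-1/2}d .\label{eq:unused}
\end{gather}
\end{lemma}

\begin{lemma}[Amplification]\label{lem:amp}
On $\mathcal G\cap\mathcal G'$, if some unit vector $q$ satisfies \eqref{eq:seed} and \eqref{eq:unused}, then the two runs are not both stuck.
\end{lemma}

Now suppose that SGD from $Z$ is stuck with probability greater than $0.99$. With probability at least $0.98/20$, the event $\mathcal G$ holds, the reference run is stuck, and the conclusion of Lemma~\ref{lem:seed} holds. The probability that $\mathcal G'$ fails or the kicked run is not stuck is at most $0.02<0.98/20$. This contradicts Lemma~\ref{lem:amp} and proves the theorem.

\subsection{Proof of Lemma~\ref{lem:avg}}
Let $\Gamma_z(Z)=r_z(Z)X_zZ$. Its derivative is
\[
H_z(Z)M=r_z(Z)X_zM+\ell''\cdot\ip{X_zZ}{M}X_zZ .
\]
Both depend only on the active rows, and both are supported on them. By (A2) there is $K=C\alpha^3$ such that, for regular $Z$ and $\|X_zM\|\le1$,
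\begin{equation}\label{eq:taylor}
\begin{aligned}
\|\Gamma_z(Z+M)-\Gamma_z(Z)\|&\le K\|X_zM\|,\\
\|\Gamma_z(Z+M)-\Gamma_z(Z)-H_z(Z)M\|&\le K\|X_zM\|^2 .
\end{aligned}
\end{equation}

\emph{Degrees.} By a Chernoff bound, with probability at least $1-d^{-2}$ every row is active at most $2\mu\theta/\eta$ times in every block. We include this event in $\mathcal G$. Fix a block, and let $\mathbf 1_s\in\{0,1\}^{2d}$ indicate the rows that are active at step $s$. The matrix $\mathsf G=\eta K\sum_s\mathbf 1_s\mathbf 1_s^\top$ is symmetric and nonnegative, with row sums at most $\beta=4\mu K\theta\le1/2$. So $\mathsf R=(I-\mathsf G)^{-1}$ is symmetric and nonnegative, with row sums at most $2$.

Consider matrices $M_s$ that start the block at $M$, and change at step $s$ only on the active rows, by at most $\eta K\|X_{z_s}M_s\|$. Let $\mathbf u$ list the row norms of $M$, and let $\mathbf m$ list the largest norm of each row during the block. Entrywise, $\mathbf m\le\mathbf u+\mathsf G\mathbf m$. Hence
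\begin{equation}\label{eq:dom}
\mathbf m\le\mathsf R\mathbf u,\qquad\|\mathbf m\|\le2\|M\|,\qquad\mathbf m^2\le2\mathsf R\mathbf u^2,
\end{equation}
where squares are entrywise and the last bound is Cauchy--Schwarz. Also, the row norms of $M_s-M$ are bounded by $\mathsf G\mathbf m$.

\emph{Products.} Let $H_s$ be symmetric operators of norm at most $K$, determined by the past and by $z_s$, that act only on the active rows. Let $M_{s+1}=(I-\eta H_s)M_s$. The final value differs from $M-\eta\sum_sH_sM$ by $\eta\sum_sH_s(M_s-M)$. The row norms of this difference are bounded by $\mathsf G^2\mathbf m$, so its norm is at most $2\beta^2\|M\|\le\theta\zeta\|M\|/4$.

Let $\E_s$ denote expectation over $z_s$. By \eqref{eq:mom}, $\E_sH_s^2\preceq K^2(\mu/d)I$. Apply matrix Freedman to $\eta\sum_s(H_s-\E_sH_s)$, with $R=2\eta K$, $\sigma^2=\eta\theta\mu K^2$ and $u=\theta\zeta/4$. The exponent is at least $\eta^{-1/4}/\poly(k)$. So, outside an event of probability $d^{-2}$, in every block
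\begin{equation}\label{eq:prod}
\Big\|\prod_s(I-\eta H_s)-I+\eta\sum_s\E_sH_s\Big\|_\op\le\frac{\theta\zeta}2 .
\end{equation}
In each use below, $H_s$ is set to zero if a state that it involves is not regular. This changes nothing for stuck runs.

\emph{Part (a).} Take $H_s=H_{z_s}(Z_s)$, and include the corresponding Freedman event in $\mathcal G$. Here $I-\eta\sum_s\E_sH_s=\J_b$. The error operator in \eqref{eq:prod} does not depend on the kicks, so it contributes at most $\theta\zeta/2$ to both bounds.

It remains to compare $\delta_s$ with the linear evolution $M_s$ started at $\delta_{(b)}$. On $\{\chi=1\}$, induction with \eqref{eq:taylor} shows that \eqref{eq:dom} applies to $\delta_s$, and that $\|\delta_s\|\le2\sqrt\eta\le1$. Let $\mathbf u$ and $\mathbf m$ now refer to $\chi\delta_s$. Let $\mathbf e$ list the largest row norms of $\chi(\delta_s-M_s)$. By \eqref{eq:taylor}, $\mathbf e\le\mathsf G\mathbf e+\mathsf G\mathbf m^2$. Thus
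\[
\mathbf e\le\mathsf S\mathbf u^2,\qquad\text{where }\mathsf S=2\mathsf{RGR}.
\]
The matrix $\mathsf S$ is symmetric and nonnegative, has norm at most $8\beta$, and does not depend on the kicks. In particular $\|\mathbf e\|\le8\beta\sqrt\eta\,\|\mathbf u\|$.

For the weak norm, let $H$ be a fixed unit matrix with row norms $\mathbf p$. By Cauchy--Schwarz,
\[
\ip{H}{\chi(\delta_s-M_s)}^2\le\Big(\sum_l(\mathsf S\mathbf p)_l\,\mathbf u_l^2\Big)^2\le\eta\sum_l(\mathsf S\mathbf p)_l^2\,\mathbf u_l^2 .
\]
Since $\E'\mathbf u_l^2\le k\,\w(\chi\delta_{(b)})^2$, we get $\w(\chi(\delta_s-M_s))\le8\beta\sqrt{k\eta}\,\w(\chi\delta_{(b)})$. Finally, $8\beta\sqrt{k\eta}\le\theta\zeta/2$.

\emph{Part (b).} Let $\tilde Z_s=Z_s+\delta_s/2$, and let $r,r'$ be the loss derivatives of the two runs at step $s$. Their predictions differ by exactly $\ip{X_{z_s}\tilde Z_s}{\delta_s}$. By convexity and smoothness, $r'-r=\kappa\ip{X_{z_s}\tilde Z_s}{\delta_s}$ for some $\kappa\in[0,1]$. So $\delta_{s+1}=(I-\eta H_s)\delta_s$ holds exactly, with
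\[
H_sM=\frac{r+r'}2X_{z_s}M+\kappa\ip{X_{z_s}\tilde Z_s}{M}X_{z_s}\tilde Z_s .
\]
Now \eqref{eq:dom} gives $\|\delta_s\|\le2\|\delta_{(b)}\|$, and \eqref{eq:prod} gives \eqref{eq:sec}. Applying \eqref{eq:prod} to $H_s=r'X_{z_s}$, acting on $\R^{2d}$, gives \eqref{eq:col}. Let $\mathcal G'$ be the intersection of these two Freedman events. \qed

\subsection{Proof of Lemma~\ref{lem:resp}}
Let $q$ range over the standard basis of $\R^k$. Define backwards
\[
P^q_{b_1}=\psi_{b_1}q^\top,\qquad P^q_b=\frac{\J_bP^q_{b+1}}{1+\theta\lambda},\qquad R^q_b=P^q_b-\psi_bq^\top .
\]
The operators $\J_b$ are symmetric, so
\begin{equation}\label{eq:adj}
\ip{q}{\mathcal LM}=g_{b_1}\ip{\psi_0q^\top+R_0^q}{M}.
\end{equation}

\emph{The size of $R^q_0$.} By \eqref{eq:J} and \eqref{eq:psi}, $\|R^q_b\|\le3$. With $R=R^q_{b+1}$ and $p=\psi_{b+1}q^\top$,
\[
(1+\theta\lambda)R^q_b=R+\theta\bar A_bR-\theta\bar\C_b(R+p).
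\]
Since $\bar\C_b\succeq0$, we have $-2\ip R{\bar\C_b(R+p)}\le\frac12\ip p{\bar\C_bp}$. Square the last display, and bound the term of order $\theta^2$ by $\theta\zeta$. This gives
\[
\|R_b^q\|^2\le(1+2\gamma_b)\|R^q_{b+1}\|^2+\tfrac\theta2\ip p{\bar\C_bp}+\theta\zeta .
\]
By \eqref{eq:C}, $\sum_q\ip p{\bar\C_bp}\le\frac{2\mu}d\|\psi_{b+1}\|^2\cdot4\alpha^2d\le9\mu\alpha^2$. Since $R^q_{b_1}=0$, we obtain
\begin{equation}\label{eq:R}
\sum_q\|R_0^q\|^2\le5\mu\tau\alpha^2 .
\end{equation}
Together with \eqref{eq:kick} and \eqref{eq:adj}, this gives the upper bound:
\[
\E'\|\mathcal L\xi\|^2\le2g_{b_1}^2\big(\|\psi_0\|^2\vv(\xi)^2+5\mu\tau\alpha^2\w(\xi)^2\big)\le\poly(T)\,\omega^2 .
\]

\emph{The lower bound.} For a kick at entry $(i,j)$, let $\phi=x_iZ[i]+x_{d+j}Z[d+j]\in\R^k$. By \eqref{eq:flat}, $\|\phi\|\le3\alpha\mu/(\lambda\sqrt d)$. Let $D_q$ be the diagonal matrix with entries $x_l\ip{Z[l]}q$. Then $\ip\phi qX_z=X_zD_q+D_qX_z$, so
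\[
\E'[\ip\phi q\,\xi]=h(AD_qZ+D_qAZ).
\]
By \eqref{eq:adj},
\[
\frac{\E'\ip\phi{\mathcal L\xi}}{hg_{b_1}}=\sum_q\ip{\psi_0q^\top+R^q_0}{AD_qZ+D_qAZ}.
\]
We estimate the four resulting sums.
\begin{enumerate}
\item Since $\|A\psi_0-\lambda x\|\le0.011\lambda$ by \eqref{eq:psi}, regularity gives
\[
\sum_q\psi_0^\top AD_qZq=\sum_l(A\psi_0)_l\,x_l\|Z[l]\|^2\ge(0.5-0.022)\lambda\alpha^2 .
\]
\item Each row of $AZ$ has norm at most $\mu\sqrt{5T}$. So
\[
\Big|\sum_q\psi_0^\top D_qAZq\Big|=\Big|\sum_l(\psi_0)_l\,x_l\ip{Z[l]}{(AZ)[l]}\Big|\le\poly(T)\,\alpha .
\]
\item If $|t_l|\le t$ for all $l$, then
\[
\Big\|\sum_lt_lZ[l]Z[l]^\top\Big\|^2=\sum_{l,l'}t_lt_{l'}\ip{Z[l]}{Z[l']}^2\le t^2\|Z^\top Z\|^2 .
\]
By \eqref{eq:flat}, $|A_{l'l}x_l|\le\mu^2/(\lambda d^{3/2})$. Therefore
\[
\sum_q\|AD_qZ\|^2=\sum_{l'}\Big\|\sum_lA_{l'l}x_lZ[l]Z[l]^\top\Big\|^2\le\poly(T).
\]
By \eqref{eq:R}, $|\sum_q\ip{R_0^q}{AD_qZ}|\le\poly(T)\,\alpha$.
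\item By \eqref{eq:flat} and \eqref{eq:saddle},
\[
\sum_q\|D_qAZ\|^2=\sum_lx_l^2\|Z[l]\|^2\|(AZ)[l]\|^2\le2\alpha^2\mu^2\nu/\lambda^2 .
\]
By \eqref{eq:R} and \eqref{eq:defs}, $|\sum_q\ip{R_0^q}{D_qAZ}|\le\sqrt{10\mu^3\tau\nu}\,\alpha^2/\lambda\le0.1\lambda\alpha^2$.
\end{enumerate}
Hence $\E'\ip\phi{\mathcal L\xi}\ge hg_{b_1}\lambda\alpha^2/4$. Divide by the bound on $\|\phi\|$ and use $g_{b_1}\ge\sqrt d$. \qed

\subsection{Proof of Lemma~\ref{lem:seed}}
\emph{The linearized difference.} Let $\xi_1,\dots,\xi_{m_0}$ be the updates that the kicks would make at $Z$, and let $\Xi$ be their sum. Put $u=\lambda_0^2\omega/(48\mu)$. Lemma~\ref{lem:resp} and the Paley--Zygmund inequality give $\bP(\|\mathcal L\xi_l\|>2u)\ge1/\poly(T)$. Choose $m_0=\poly(T)$ so that this is at least $1/m_0$. With probability at least $1-1/e$, some $\mathcal L\xi_l$ then has norm above $2u$, and so some partial sum has norm above $u$. The maximal inequality gives
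\begin{equation}\label{eq:linbig}
\bP\big(\|\mathcal L\Xi\|>u/30\big)\ge0.07 .
\end{equation}

\emph{The true difference.} Let $\chi_b$ indicate that the kicks have disjoint active rows and that $\|\delta_{(c)}\|\le\sqrt\eta$ for all $c\le b$. The rows are disjoint with probability at least $1-2m_0^2\mu/d$. In that case $\delta_0=\Xi$ and $\chi_0=1$.

Let $\w_b=\w(\chi_b\delta_{(b)})$, $\vv_b=\vv(\chi_b\delta_{(b)})$ and $\mathsf s_b^2=\E'\|\chi_b\delta_{(b)}\|^2$. We bound these for $b\le b_1$, using Lemma~\ref{lem:avg}(a) and $\chi_{b+1}\le\chi_b$.

First, \eqref{eq:J} gives $\w_{b+1}\le(1+\theta\lambda+\gamma_b+\theta\zeta)\w_b$. By \eqref{eq:kick},
\begin{equation}\label{eq:w}
\w_b\le\poly(T)\,\eta g_b/\sqrt d .
\end{equation}

Second, for a unit vector $u'\in\R^{2d}$, coordinate $l$ of $(\bar\C_bM)^\top u'$ is $\ip{\bar\C_b(u'e_l^\top)}M$. By \eqref{eq:C} and regularity, $\sum_l\|\bar\C_b(u'e_l^\top)\|^2\le\poly(T)\alpha^2$. Therefore
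\[
\vv_{b+1}\le(1+\theta\lambda+\gamma_b)\vv_b+\theta\big(\poly(T)\alpha+\sqrt k\,\zeta\big)\w_b .
\]
With \eqref{eq:kick} and \eqref{eq:w}, this gives $\vv_b\le\poly(T)\,\omega$.

Third, $\bar\C_b\succeq0$ implies that, on $\{\chi_b=1\}$,
\[
\|\delta_{(b+1)}\|^2\le(1+5\theta\zeta)\|\delta_{(b)}\|^2+2\theta\ip{\delta_{(b)}}{\bar A_b\delta_{(b)}}.
\]
Since $\|\bar A_b\|^2\le2\mu^2$, the eigenvalues of $\bar A_b$ above $1/\tau$ sum to at most $2\mu^2\tau$. Expanding in an eigenbasis of $\bar A_b$,
\[
\mathsf s_{b+1}^2\le\E'\|\chi_b\delta_{(b+1)}\|^2\le(1+3\theta/\tau)\,\mathsf s_b^2+4\theta\mu^2\tau\,\vv_b^2 .
\]
So $\mathsf s_{b+1}^2$ and $\E'\|\chi_b\delta_{(b+1)}\|^2$ are at most $\poly(T)\omega^2$. Markov's inequality, summed over at most $\tau/\theta$ blocks, gives
\[
\bP(\chi_{b_1}=0)\le2m_0^2\mu/d+\poly(T)\alpha^2\sqrt\eta\le0.005 .
\]
For a large enough $\Lambda=\poly(T)$, it also gives $\bP(\chi_{b_1}\|\delta_{(b_1)}\|>\Lambda\omega)\le0.005$.

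On $\{\chi_{b_1}=1\}$ we have
\[
\delta_{(b_1)}-\J_{b_1-1}\cdots\J_0\Xi=\sum_{b<b_1}\J_{b_1-1}\cdots\J_{b+1}\,\chi_bE_b .
\]
By \eqref{eq:J} and \eqref{eq:w}, the right side has $\w$-norm at most $\poly(T)\zeta\eta$. Using $\vv\le\sqrt k\,\w$,
\begin{equation}\label{eq:linerr}
\E'\,\chi_{b_1}\|\delta_{(b_1)}^\top\psi_{b_1}-\mathcal L\Xi\|^2\le\eta^2 .
\end{equation}

\emph{An unused direction.} Let
\[
S=\frac1{nd}\sum_{s<n}Z_s^\top Z_s+\frac1dZ_{(b_2)}^\top Z_{(b_2)} .
\]
By regularity, $\|S\|\le10T$. Let $\Pi$ project onto the eigenvectors of $S$ with eigenvalue above $\alpha^{-1/2}$. It has rank at most $100T^2\alpha$, and it does not depend on the kicks. By \eqref{eq:w},
\begin{equation}\label{eq:used}
\E'\,\chi_{b_1}\|\Pi\,\delta_{(b_1)}^\top\psi_{b_1}\|^2\le\poly(T)\,\alpha\eta^2 .
\end{equation}
Since $u^2\ge\alpha^2\eta^2/\poly(T)$, each of the vectors in \eqref{eq:linerr} and \eqref{eq:used} exceeds $u/120$ in norm, on $\{\chi_{b_1}=1\}$, with probability at most $0.005$.

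Remove these four exceptional events from \eqref{eq:linbig}. With probability at least $0.05$, we have $\|\delta_{(b_1)}\|\le\Lambda\omega$ and $\|(I-\Pi)\delta_{(b_1)}^\top\psi_{b_1}\|\ge u/60$. Let $q$ be the unit vector in the direction of $(I-\Pi)\delta_{(b_1)}^\top\psi_{b_1}$. It satisfies \eqref{eq:unused}, and it satisfies \eqref{eq:seed} once $\Lambda\ge60\omega/u$. \qed

\subsection{Proof of Lemma~\ref{lem:amp}}
Suppose that both runs are stuck.

\emph{From $b_1$ to $b_2$.} Since $0\preceq\tilde\C_b\preceq\poly(T)I$, \eqref{eq:sec} and \eqref{eq:seed} give
\[
\|\delta_{(b)}\|\le2\Lambda a_b\qquad(b_1\le b\le b_2).
\]
So $\|\delta_s\|\le8\Lambda\alpha^{-1/8}\sqrt d$ in this range. By \eqref{eq:Alip} and \eqref{eq:mom}, applied at the midpoints, $\|\bar A'_b-\bar A_b\|_\op\le\poly(T)\alpha^{-1/8}$.

Let $\sigma_b$ be the average of $\|Z_sq\|/\sqrt d$ over block $b$. By \eqref{eq:unused}, $\sum_b\theta\sigma_b\le\tau\alpha^{-1/4}$. Applying \eqref{eq:C} with $M'=u'q^\top$, for unit vectors $u'$, gives
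\[
\|(\tilde\C_b\delta_{(b)})q\|\le\poly(T)(\sigma_b+\alpha^{-1/8})\,a_b .
\]
Multiplying \eqref{eq:sec} by $q$, we conclude that
\begin{equation}\label{eq:colrec}
\delta_{(b+1)}q=(I+\theta\bar A_b)\delta_{(b)}q+a_bv_b,\qquad\sum_{b_1\le b<b_2}\|v_b\|\le\poly(T)\,\alpha^{-1/8}.
\end{equation}
By the definition of $\psi_b$, the quantity $\psi_b^\top\delta_{(b)}q/a_b$ changes by at most $2\|v_b\|$ in block $b$. By \eqref{eq:seed} it starts at $1/(2\Lambda)$ or more. Hence
\begin{equation}\label{eq:collow}
\|\delta_{(b)}q\|\ge\frac{a_b}{3\Lambda}\qquad(b_1\le b\le b_2).
\end{equation}

\emph{After $b_2$.} Define $y_b=\delta_{(b)}q$ for $b_1\le b<b_2$, and $y_b=Z'_{(b)}q$ for $b_2\le b\le\bar b-1$. The switch at $b_2$ adds $Z_{(b_2)}q$. By \eqref{eq:unused} and \eqref{eq:collow}, its norm is at most $\poly(T)\alpha^{-1/8}\|y_{b_2-1}\|$. Combining this with \eqref{eq:colrec}, \eqref{eq:collow}, \eqref{eq:col} and the bounds on $\sum\gamma_b$ and $\sum\gamma_b'$,
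\[
\|y_{b+1}-(I+\theta A)y_b\|\le\epsilon_b\|y_b\|,\qquad\text{with }\sum_b\epsilon_b\le0.03 .
\]

Let $\rho_b=y_b^\top Ay_b/\|y_b\|^2$. Multiplication by $I+\theta A$ cannot decrease the Rayleigh quotient, since it reweights each eigenvalue $t$ by the increasing function $(1+\theta t)^2$. A perturbation of relative size $\epsilon$ changes the quotient by at most $4\lambda\epsilon$. As $\theta\lambda$ is small,
\begin{equation}\label{eq:ray}
\rho_{b'}\ge\rho_b-0.13\lambda\qquad\text{for all }b'\ge b .
\end{equation}
Expanding $\|(I+\theta A)y_b\|^2$ also gives
\begin{equation}\label{eq:rate}
\Big|\log\frac{\|y_{b+1}\|}{\|y_b\|}-\theta\rho_b\Big|\le0.01\,\theta\lambda+2\epsilon_b .
\end{equation}

By \eqref{eq:seed} and \eqref{eq:collow}, $\|y_{b_2}\|/\|y_{b_1}\|\ge(g_{b_2}/g_{b_1})/\poly(T)$. Since $g_{b_2}/g_{b_1}\ge\sqrt d$, the logarithm of this ratio is at least $0.9\,\theta\lambda(b_2-b_1)$. By \eqref{eq:rate}, some $b<b_2$ has $\rho_b\ge0.8\lambda$. By \eqref{eq:ray}, $\rho_b\ge0.6\lambda$ for all $b\ge b_2$. Using \eqref{eq:rate} once more, together with \eqref{eq:times},
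\[
\|Z'_{(\bar b-1)}q\|\ge d^{3/2}\|y_{b_2}\|\ge d^{3/2}>\sqrt{5Td}.
\]
So $Z'_{(\bar b-1)}$ is not regular, which contradicts the assumption that the kicked run is stuck. \qed

\end{document}
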